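# A short proof of Nyarko's theorem on Bayesian learning in linear models

Claude

*Autonomous unpublished manuscript*

### Counting equations without a law of large numbers

Nyarko (1991) showed that a Bayesian observer of a linear regression learns one linear equation in the unknown parameters for each limit point of the regressors. I prove this theorem in its full generality from the Cauchy–Schwarz inequality and Lévy's theorem on the convergence of conditional expectations. The proof uses no law of large numbers, constructs no estimator, and needs no measurable selection. It also identifies the constant in each equation as the prediction made by the limiting posterior mean.

## 1. Introduction

Take a regression $y_t=\alpha+\beta_1x_{1t}+\cdots+\beta_kx_{kt}+\varepsilon_t$ in which the coefficients $\Theta=(\alpha,\beta_1,\dots,\beta_k)$ are unknown and the shocks $\varepsilon_t$ are never seen. An observer holds a prior over $\Theta$ and revises it as the data arrive. The regressors $X_t=(x_{1t},\dots,x_{kt})$ may depend on the past, as they do when the observer is a firm that sets prices in the light of its beliefs about demand.

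What does this observer know in the long run? Nyarko (1991, theorem 2.2) gave an answer that holds path by path and requires only moment conditions on the prior and the shocks. At every limit point $X'$ of the regressors, the observer learns the mean response $\alpha+\beta_1x'_1+\cdots+\beta_kx'_k$. Each limit point thus supplies an 'equation', and $k+1$ independent equations determine the $k+1$ 'unknowns'.

We give a short proof of this theorem. Fix a ball $B$ of parameter values, and let $p$ be the probability that the observer will ultimately assign to $B$. The data eventually reveal $p$, so its variance given the date $t$ information tends to zero. Its conditional covariance with the date $t$ shock must then tend to zero too. The regression equation turns this into the statement that, under the limiting belief, the mean response at $X'$ has the same average over every ball of positive mass. The mean response is therefore constant under that belief.

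Section 2 states the results and compares the argument with the original one. Section 3 gives two examples that the same proof covers, and section 4 concludes. The proofs are in the appendix.

### Relationship to earlier work

Nyarko's proof builds on the one-regressor analysis of Kiefer and Nyarko (1989). It estimates the mean response at $X'$ by local averages, which it controls with a strong law adapted from Taylor (1974). It is the only earlier proof at this level of generality that we know of.

The use of martingales to study posteriors goes back to Doob (1949). The principle that beliefs can settle only where further observations are uninformative is found in Easley and Kiefer (1988) and Aghion et al. (1991), and for two-point priors in Harrison et al. (2012). Those papers work with a likelihood that is fixed over time and suitably continuous. We borrow the principle, but the present model provides no such likelihood.

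The closest work in method is that of Sternby (1977) and Rootzén and Sternby (1984), who apply martingale convergence to posterior moments in the Gaussian model. Hu (1997) obtains consistency under martingale difference errors from a recursion for the posterior covariance matrices. For one regressor and a Gaussian prior and shocks, Kaji et al. (2026, lemma 3) give an exact criterion for complete learning, together with the equation that is learned when the criterion fails. In our setting posterior covariance matrices need not exist, and we use no updating formula.

Finally, bounding a shift in a mean by a measure of information is a familiar device; see Chapman and Robbins (1951) and, for sequential Bayesian problems, Russo and Van Roy (2016). Our contribution is the particular bound (3) below and the observation that it yields the whole theorem.

## 2. The equations learned in the limit

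All random variables are defined on a probability space $(\Omega,F,P)$. The parameter $\Theta\in R^{k+1}$ is drawn from the prior $\mu_0$, and $\mathrm E|\Theta|<\infty$. With $Z_t=(1,X_t)$, the model is

$$y_t=Z_t\cdot\Theta+\varepsilon_t .\tag{1}$$

No moment condition is placed on $X_t$. Let $F_t=\sigma(X_1,\dots,X_t,y_1,\dots,y_{t-1})$, and let $F_\infty$ be the $\sigma$-field generated by all the $F_t$. We write $\mathrm E_t=\mathrm E[\,\cdot\mid F_t]$ for $t\le\infty$.

The shock $\varepsilon_t$ has mean zero, has second moment at most a constant $\sigma^2>0$, and is independent of $(\Theta,X_1,\dots,X_t,\varepsilon_1,\dots,\varepsilon_{t-1})$. The shocks need not be identically distributed. We use these assumptions only through their consequences

$$\mathrm E[\varepsilon_t\mid\Theta,F_t]=0,\qquad \mathrm E_t[\varepsilon_t^2]\le\sigma^2 .\tag{2}$$

We rely on one limit theorem [see Williams (1991, section 14.2)].

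**Lévy's theorem.** *If $V$ is integrable and the $\sigma$-fields $G_t$ increase and generate $G_\infty$, then $\mathrm E[V\mid G_t]\to\mathrm E[V\mid G_\infty]$ almost surely.*

Let $\mu_t$ be the conditional distribution of $\Theta$ given $(X_s,y_s)_{s\le t}$. Let $\mu_\infty$ be its conditional distribution given $F_\infty$, and let $m=\mathrm E_\infty\Theta$. The following standard fact, which is Nyarko's lemma 2.1, serves only to identify $\mu_\infty$ as the limiting posterior.

**Lemma 2.1.** *With probability one, $\mu_t$ converges weakly to $\mu_\infty$.*

A *limit point* of the regressors on a sample path is the limit in $R^k$ of some subsequence of $\{X_t\}$. The subsequence may depend on the path.

**Theorem 2.2 (Nyarko).** *There is an event $A$ of probability one on which the following holds. For every limit point $X'$ of the regressors, put*

$$z=(1,X'),\qquad y'=z\cdot m,\qquad M=\{\theta\in R^{k+1}: z\cdot\theta=y'\}.$$

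*Then $\mu_\infty(M)=1$ and $\Theta\in M$.*

Since $M$ is closed, it contains the support of $\mu_\infty$. The single $F_\infty$-measurable vector $m$ gives the constants $y'$ for all limit points at once. In particular, when $X'$ is chosen as a measurable function of the observations, $y'$ is an $F_\infty$-random variable, as the original statement requires.

The counting rule follows because $k+1$ hyperplanes with linearly independent normals meet in one point.

**Corollary 2.3.** *On any path in $A$ with limit points $X^1,\dots,X^{k+1}$ for which the vectors $(1,X^j)$ are linearly independent, $\mu_\infty$ is the point mass at $\Theta$.*

The proof of Theorem 2.2 rests on one inequality. If $I$ is the indicator of $\{\Theta\in B\}$ and $p=\mu_\infty(B)$, then

$$\bigl(Z_t\cdot \mathrm E_t[(I-p)\Theta]\bigr)^2\le\sigma^2\bigl(\mathrm E_t[p^2]-(\mathrm E_tp)^2\bigr).\tag{3}$$

The variables inside the three expectations do not depend on $t$. Lévy's theorem therefore makes each expectation converge along the full sequence of dates, and we may pass to the limit along any subsequence on which $Z_t$ converges.

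By comparison, the original proof uses martingale convergence for Lemma 2.1 and then takes four further steps:

1. It imports a strong law for sums with random weights (its lemma A.1).
2. It applies that law to the visits of $X_t$ to every rational box (its lemma A.2).
3. It constructs $y'$ as an iterated limit of averages over boxes shrinking to $X'$.
4. It selects those boxes measurably, by a technique from Kiefer and Nyarko (1989) (its footnote 6).

Here these steps are replaced by (3), which takes three lines to derive, and a sign argument on rational balls.

One point about the hypotheses deserves mention. Nyarko does not list $\Theta$ among the variables of which $\varepsilon_t$ is independent. That independence is implicit in Bayesian updating with a known shock distribution, and it appears in the product measures of his eqs. (8a) and (8b). So that the theorem is covered on the literal reading as well, we prove the following variant. The proof of Theorem 2.2 does not use it.

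**Proposition 2.4.** *Theorem 2.2 remains true if, in place of (2), $\varepsilon_t$ has mean zero, has second moment at most $\sigma^2$, and is independent of $(X_1,\dots,X_t,\varepsilon_1,\dots,\varepsilon_{t-1})$.*

## 3. Examples

*Example 1 (unknown shock distribution).* Suppose that a distribution $\nu$, with mean zero and second moment at most $\sigma^2$, is drawn at date 0 together with $\Theta$. Given $\nu$, $\Theta$ and $F_t$, let $\varepsilon_t$ have distribution $\nu$. The shocks need no longer be independent, but averaging over $\nu$ gives (2). Theorem 2.2 therefore applies to the marginal posterior of $\Theta$. An extension of this kind is suggested in Nyarko's footnote 1.

*Example 2 (unbounded regressors).* Since $|Z_t|\ge1$, inequality (3) remains true with $Z_t/|Z_t|$ in place of $Z_t$. The proof then gives an equation for every limit point $z$ of these unit vectors. For instance, let $k=1$. On a path in $A$ where $x_t$ is unbounded, one such limit point is $(0,1)$ or $(0,-1)$, so the slope is learned. A single finite limit point on that path then gives complete learning.

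## 4. Conclusion

Nyarko's equations can be obtained without estimating the regression function. They follow from the convergence of conditional expectations, which is already needed to define limiting beliefs, and one application of the Cauchy–Schwarz inequality. The argument takes no averages over time, which explains why it does not matter how rarely the regressors return to the neighborhood of a limit point.

## Appendix

A *rational ball* is an open ball in $R^{k+1}$ with rational center and radius. There are countably many of them, and every open set is a union of rational balls.

**Proof of Lemma 2.1.** The $\sigma$-fields that define the $\mu_t$ increase and generate $F_\infty$. By Lévy's theorem, almost surely $\mu_t(S)\to\mu_\infty(S)$ for every finite union $S$ of rational balls. Any open set $O$ is an increasing union of such sets, so $\liminf_t\mu_t(O)\ge\mu_\infty(O)$. This inequality for all open sets is equivalent to weak convergence [Billingsley (1999, theorem 2.1)]. Q.E.D.

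**Proof of Theorem 2.2.** Fix a rational ball $B$, and put $I=1_{\{\Theta\in B\}}$ and $p=\mu_\infty(B)=\mathrm E_\infty I$. Since $y_t$ is $F_\infty$-measurable, conditioning first on $F_\infty$ gives $\mathrm E_t[(I-p)y_t]=0$. (We compute on each of the $F_t$-events $\{|Z_t|\le n\}$, where $y_t$ is integrable.) Substituting (1),

$$Z_t\cdot\mathrm E_t[(I-p)\Theta]=\mathrm E_t[(p-I)\varepsilon_t]=\mathrm E_t[(p-\mathrm E_tp)\varepsilon_t].$$

The second equality holds because $\mathrm E_t[I\varepsilon_t]=\mathrm E_t[\varepsilon_t]=0$ by (2). The conditional Cauchy–Schwarz inequality and (2) now give (3).

By Lévy's theorem, almost surely the right side of (3) tends to $\sigma^2(p^2-p^2)=0$, and

$$\mathrm E_t[(I-p)\Theta]\to\mathrm E_\infty[I\Theta]-pm=\int_B(\theta-m)\,\mu_\infty(\mathrm d\theta).$$

Also, almost surely $p=0$ implies $\Theta\notin B$, since $\mathrm E[I1_{\{p=0\}}]=\mathrm E[p1_{\{p=0\}}]=0$. Let $A$ be the event on which (3), these two limits and this implication hold for all $t$ and all rational balls. Then $P(A)=1$.

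Fix a path in $A$ and a limit point $X'$. Taking limits in (3) along a subsequence with $Z_t\to z$ gives

$$\int_B(z\cdot\theta-y')\,\mu_\infty(\mathrm d\theta)=0\qquad\text{for every rational ball }B.$$

If $B$ does not meet the hyperplane $M$, the integrand is strictly positive throughout $B$ or strictly negative throughout $B$. Hence $\mu_\infty(B)=0$, and so $\Theta\notin B$. Countably many such balls cover the complement of $M$. Thus $\mu_\infty(M)=1$ and $\Theta\in M$. Q.E.D.

**Proof of Proposition 2.4.** We condition on the regressors alone and use Bessel's inequality in place of Cauchy–Schwarz. Let $H_t=\sigma(X_1,\dots,X_t)$, and let $H_\infty\subset F_\infty$ be generated by the $H_t$. Put $D=\Theta-m$ and $U=D/|D|$, with $U=0$ when $D=0$. Then $W=U-\mathrm E_\infty U$ satisfies $|W|\le2$ and $\mathrm E_\infty W=0$. As in the preceding proof, $\mathrm E[Wy_t\mid H_t]=0$. By (1), this says

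$$C_tZ_t=-a_t,\qquad\text{where}\quad C_t=\mathrm E[W\Theta^{\mathsf T}\mid H_t],\quad a_t=\mathrm E[W\varepsilon_t\mid H_t].\tag{4}$$

Each $a_t$ is $H_t$-measurable and bounded by $2\sigma$. By the assumptions on the shocks, the vectors $a_t\varepsilon_t$ are orthogonal in $L^2$, and $\mathrm E|a_t\varepsilon_t|^2\le\sigma^2\mathrm E|a_t|^2$. Moreover $\mathrm E[W\cdot a_t\varepsilon_t]=\mathrm E|a_t|^2$. Therefore, for every $n$,

$$0\le\mathrm E\Bigl|\sigma^2W-\sum_{t\le n}a_t\varepsilon_t\Bigr|^2\le4\sigma^4-\sigma^2\sum_{t\le n}\mathrm E|a_t|^2 .$$

Thus $\sum_t|a_t|^2$ has finite expectation, and $a_t\to0$ almost surely.

Since $\mathrm E_\infty W=\mathrm E_\infty D=0$, we have $\mathrm E_\infty[W\Theta^{\mathsf T}]=\mathrm E_\infty[UD^{\mathsf T}]$. Lévy's theorem then gives $C_t\to C=\mathrm E[UD^{\mathsf T}\mid H_\infty]$, a symmetric positive semidefinite matrix. By (4), almost surely $Cz=0$ for every limit point $z=(1,X')$.

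Let $\Pi=\lim_n(\mathrm{Id}+nC)^{-1}$, the orthogonal projection onto the kernel of $C$. It is $H_\infty$-measurable, so

$$0=\mathrm E[\operatorname{tr}(C\Pi)]=\mathrm E[D^{\mathsf T}\Pi U]=\mathrm E\bigl[\,|D|\,|\Pi U|^2\bigr].$$

Hence $\Pi D=0$ almost surely. That is, $\Theta$ lies in $L=\{\theta:\Pi(\theta-m)=0\}$. As $\Pi$ and $m$ are $F_\infty$-measurable, conditioning on $F_\infty$ gives $\mu_\infty(L)=1$ almost surely. Finally, every limit point satisfies $\Pi z=z$, so $L\subset M$. Q.E.D.
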